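# Planted Representations and Limiting Values for Graphical Models with Gaussian Linear Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid approximate message passing (HyGAMP) aims to maximize a function $F(X,AX)$, or to integrate its exponential, when the factors depend on the variables both directly and through a large matrix $A$. This paper studies the exact values of these problems for Gaussian $A$, with no assumption of convexity, high temperature or Bayes optimality.

The key result holds for variables of bounded energy and every $F$ that is Lipschitz in $AX$. Once a Gibbs sample and boundedly many matrix–vector products are revealed, the rest of the $n\times n$ matrix is Gaussian up to relative entropy $\varepsilon n$. Every such model is therefore close to a planted model with a few more columns.

Suppose further that the alphabet is finite and that $F/n$ is a Lipschitz functional of the empirical law of fixed-size blocks of $(X,AX)$. We prove that the free energy and the optimum then converge, and we give single-letter variational formulas for both limits in terms of fixed points of Gaussian messages. Chain-structured strong edges and action convergence of Gaussian matrices are treated as applications.

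## I. Introduction

Many problems in optimization and inference combine a few strong dependencies with a great many weak ones. Rangan, Fletcher, Goyal, Byrne and Schniter [1] describe them by a function $F(X,Z)$ under the constraint $Z=AX$. A factor may depend directly on some variables (strong edges) and also on a mixed output (weak edges). They pose two problems: maximize $F$, and compute with the density proportional to $e^F$. Their HyGAMP algorithm replaces the weak edges by Gaussian messages. Its derivation is heuristic, and they leave rigorous analysis to future work.

The most basic question is what the values of the two problems are. Gaussian messages are known to give the right answer for Bayes-optimal generalized linear models [2]. In general they do not, since the class contains the Sherrington–Kirkpatrick (SK) model, whose free energy is given by the Parisi formula [3], [4].

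Spin glasses with non-convex covariance have recently been solved as well [5]–[8]. In all these spin glasses the Hamiltonian is linear in the Gaussian disorder, so the free energy is convex in it. Several of the proofs use the Brascamp–Lieb inequality. For perceptron models, see [9], where the analysis uses a splitting into an input part and an output part, one of them convex. A factor with both strong and weak edges has neither structure. To our knowledge, even the existence of the limit was unknown for general factors of this kind.

We show that Gaussian messages do give the exact answer once the model is enlarged. There are three results, all for Gaussian $A$.

- Theorem 1 allows arbitrary strong edges, provided that $F$ is Lipschitz in $Z$ and $X$ has bounded energy. Starting from a Gibbs sample, boundedly many adaptive matrix–vector products account for almost all that the sample reveals about $A$.
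- Theorem 2 evaluates the resulting planted models when they are exchangeable. Their relative entropy is the largest value of a potential over the fixed points of a Gaussian-message recursion.
- Theorem 3 combines the two. For finite alphabets and Lipschitz functionals of fixed-size blocks, it proves convergence of the free energy and the optimum, and identifies the limits.

Theorem 3 covers two-body vector spin glasses, perceptrons with Lipschitz losses, and nonlinear couplings of $X$ and $Z$, all over finite alphabets. Where the formulas of [3]–[8] apply they are more explicit than ours, and those works also allow higher-order interactions. We make no claim that an efficient algorithm attains the values.

Several earlier ideas enter. The comparison of null and planted models is quiet planting [10], [11], which in its usual form stops at the condensation threshold. Bolthausen [12] conditions on message passing iterates to solve the SK model at high temperature. Our conditioning starts from the Gibbs sample itself, and this removes the restriction on temperature. Formulas of supremum type for spin glasses appear in [13], and constructive lower bounds in [14]. Related entropy criteria for random regular graphs appear in [15].

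The proof of Theorem 1 uses a matrix analogue of the Benjamini–Kalai–Schramm theorem [16], together with Chatterjee's link between chaos and multiple valleys [17]. The moment bound in it is of Haagerup–Pisier type [18], and its tree structure is reminiscent of [19].

The proof of Theorem 2 builds on adaptive interpolation [20] and Hamilton–Jacobi methods [21]. Monotonicity of the gradient replaces the convexity used in [21]. We also use secant velocities as in [8], order-preserving flows as in [22], monotone iteration of a potential as in [23], and doubling of variables [24].

## II. Problems with Gaussian Linear Mixing

Let $A$ be an $n\times n$ GOE matrix. Thus $A$ is symmetric, with independent centered Gaussian entries of variance $1/n$ above the diagonal and $2/n$ on it. Write $\gamma$ for its law. Rectangular matrices are obtained as blocks of $A$; see Section III.

The variables form a matrix $X\in\mathbb R^{n\times k}$ with reference measure $\mu$. We consider the values of the two problems of [1].

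- **Optimization problem.** Compute
$$\mathrm{OPT}(A)=\frac1n\max_{X\in\operatorname{supp}\mu}F(X,AX).$$
- **Expectation problem.** Compute the free energy
$$\varphi(A)=\frac1n\log\int e^{F(X,AX)}\,\mu(dX).$$
The associated Gibbs measure is $p_A(dX)=e^{F(X,AX)-n\varphi(A)}\mu(dX)$.

### A. Assumptions and Notation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm on matrices and tensors. The operator and nuclear norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_1$. Entropy, mutual information and relative entropy are $H$, $I$ and $D$. The Wasserstein distances are $W_p$.

**Assumption 1.** The measure $\mu$ is supported on $\{\|X\|^2\le n\}$. The function $F$ is measurable, $\varphi(0)$ is finite, and
$$|F(X,Z)-F(X,Z')|\le L\sqrt n\,\|Z-Z'\|.$$

This places no restriction on the strong edges. It makes $\varphi$ and $\mathrm{OPT}$ $L$-Lipschitz for the operator norm.

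**Assumption 2.** The $n=\ell N$ rows are grouped into $N$ *sites* of $\ell$ rows each, with blocks $x_i,z_i\in\mathbb R^{\ell\times k}$. The measure $\mu$ is counting measure on $\mathcal X^N$, where $\mathcal X$ is a finite set of matrices with $\|x\|^2\le\ell$. Moreover,
$$F(X,Z)=n\,f\Big(\frac1N\sum_{i=1}^N\delta_{(x_i,z_i)}\Big),$$
where $f$ is Lipschitz for $W_2$. The objects $\ell,k,\mathcal X,f$ do not depend on $N$.

Assumption 2 implies Assumption 1. The bound on $\mathcal X$ is only a normalization.

For a subspace $E\subset\mathbb R^n$, let $\Pi_EA=P_{E^\perp}AP_{E^\perp}$. Knowing $Av$ for all $v\in E$ is the same as knowing $A-\Pi_EA$. Let $\gamma_{E,A}$ be the law of
$$A-\Pi_EA+\Pi_EG,$$
where $G$ is a fresh GOE matrix.

We often use Talagrand's inequality [25]:
$$W_2(\nu,\gamma)^2\le\tfrac4n\,D(\nu\|\gamma).\tag{1}$$
It holds for every Gaussian law with covariance $(2/n)\mathrm{Id}$ on an affine space.

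## III. Motivating Examples

*Separate input and output factors.* Let each site have $\ell_1$ variable rows and $\ell_2$ measurement rows, with $x$ vanishing on the latter. The measurement rows of $Z$ are then the product of the variables with an i.i.d. Gaussian matrix of aspect ratio $\ell_2/\ell_1$. The set $\mathcal X$ can encode any constraint within a group of variables, such as group sparsity. Frozen columns of $x$ can encode a true signal. Any loss that is Lipschitz in $z$ is allowed, convex or not. Taking $k>1$ covers multiclass models.

*Factors with both kinds of edges.* For $\mathcal X=\{\pm1\}$, the choice $f=\frac\beta2\mathbb E[xz]$ is the SK model. The choice $f=-\beta\,\mathbb E\max(-xz,0)$ is a soft count of its locally stable states. The choice $f=-\beta\,\mathbb E|x-\tanh z|$, on a fine alphabet, measures the approximate equilibria of a recurrent network. The last two Hamiltonians are not linear in $A$ and do not split into input and output parts.

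## IV. Planted Models and Gaussian Messages

For random matrices with $\ell$ rows, put $[a,b]=\ell^{-1}\mathbb E\,a^{\mathsf T}b$.

A *type* of dimension $d$ is a law $\pi$ of $(x,u,s)\in\mathcal X\times\mathbb R^{\ell\times d}\times\mathbb R^{\ell\times d}$, with finite support and rational probabilities, such that
$$[u,u]=I_d,\qquad x=u\,[u,x].$$
Thus $u$ is an orthonormal family of columns whose span contains those of $x$. Define
$$z=s\,[u,x]+u\,[s,x],$$
and let $\pi_{xz}$ be the law of $(x,z)$.

Suppose $N\pi$ is integer-valued. Draw $\tau=(X,U,S)$ uniformly from the arrays of $N$ sites with empirical law $\pi$, and let $E$ be the column span of $U$. The *planted matrix* and its noisy version are
$$A_\pi=\frac{SU^{\mathsf T}+US^{\mathsf T}}n+\Pi_EG,\qquad A_\pi^\theta=\sqrt\theta\,A_\pi+\sqrt{1-\theta}\,G',\tag{2}$$
where $G,G'$ are independent GOE matrices and $0<\theta<1$. The pair $(X,A_\pi X)$ has empirical law $\pi_{xz}$. Define
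$$\mathcal I_n^\theta(\pi)=\tfrac1nD\big(\mathrm{Law}(A_\pi^\theta)\,\|\,\gamma\big),\qquad \mathcal I_n^\theta(\pi|x)=\tfrac1n\,\mathbb E\,D\big(\mathrm{Law}(A_\pi^\theta|X)\,\|\,\gamma\big).$$

We next define their single-site counterparts. Let $y$ be either a constant or $x$, and let $\zeta=(s,u)\in\mathbb R^{\ell\times2d}$. Symmetric $2d\times2d$ matrices are written in $d\times d$ blocks. For $h\succeq0$ with $h_{11}\prec I$, set $\Theta=h+h_{\cdot1}(I-h_{11})^{-1}h_{1\cdot}$ and
$$\psi(h)=\tfrac12\langle[\zeta,\zeta],h\rangle-\tfrac12\operatorname{tr}h_{11}-\tfrac12\log\det(I-h_{11})-\tfrac1\ell I\big(\zeta;\,\zeta\Theta^{1/2}+w\,\big|\,y\big),\tag{3}$$
where $w$ has independent standard normal entries. The channel in (3) multiplies the law of a site by the exponential of a quadratic function of its variables and outputs. This is the form of the weak-edge messages of HyGAMP.

Let $Q^\sharp=JQJ$, where $J=\begin{pmatrix}0&I\\I&0\end{pmatrix}$, and let $\xi(Q)=\frac14\langle Q,Q^\sharp\rangle$. Define
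$$\Phi_\theta=\max\big\{\psi(\theta Q^\sharp)-\theta\,\xi(Q)\;:\;Q\succeq0,\ Q_{22}\preceq I,\ Q=2\nabla\psi(\theta Q^\sharp)\big\}.\tag{4}$$
The constraint has the form of a state evolution fixed-point equation. Appendix B shows that the maximum exists. We write $\Phi_\theta(\pi)$ when $y$ is constant and $\Phi_\theta(\pi|x)$ when $y=x$. Neither quantity involves $n$ or a large random matrix.

## V. Main Results

**Theorem 1 (Planted representation).** For all $L$ and $\varepsilon>0$ there is an integer $m=m(L,\varepsilon)$ with the following property. Under Assumption 1, draw $A\sim\gamma$ and then $X\sim p_A$. There is a random subspace $E$, spanned by the columns of $X$ and at most $m$ further vectors, such that
$$\mathbb E\,D\big(\mathrm{Law}(A\mid X,E,A-\Pi_EA)\,\big\|\,\gamma_{E,A}\big)\le\varepsilon n.\tag{5}$$
Each further vector is a function of $X$, of the products of $A$ with the earlier vectors, and of independent randomness.

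**Theorem 2 (Value of a planted model).** Fix $\ell,\mathcal X,d_0,b_0$ and $\theta\in(0,1)$. As $n\to\infty$,
$$\mathcal I_n^\theta(\pi)-\Phi_\theta(\pi)\to0,\qquad \mathcal I_n^\theta(\pi|x)-\Phi_\theta(\pi|x)\to0.$$
The convergence is uniform over types with $d\le d_0$, $\operatorname{tr}[s,s]\le b_0$ and $N\pi$ integer-valued.

For $0<\varepsilon<1/2$, define
$$V_\varepsilon^{\rm exp}=\sup\Big\{f(\pi_{xz})+\tfrac1\ell H(x)-\Phi_{1-\varepsilon}(\pi|x)\;:\;\Phi_{1-\varepsilon}(\pi)\le\varepsilon\Big\},$$
$$V_\varepsilon^{\rm opt}=\sup\big\{f(\pi_{xz})\;:\;\Phi_{1-\varepsilon}(\pi)\le\varepsilon\big\}.$$
The suprema run over types of all dimensions.

**Theorem 3 (Limiting values).** Under Assumption 2, $\varphi(A)$ and $\mathrm{OPT}(A)$ converge, almost surely and in mean, to constants $V^{\rm exp}$ and $V^{\rm opt}$. For both problems and every $\varepsilon\in(0,1/2)$,
$$V\le V_\varepsilon\le V+C\sqrt\varepsilon,$$
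where $C$ depends only on $L$. In particular, $V=\lim_{\varepsilon\to0}V_\varepsilon$.

The theorems are proved in Appendices A, B and C, respectively.

The formula has a simple reading. The constraint says that planting a configuration of type $\pi$ leaves the law of the matrix almost unchanged. Under this constraint, $H(x)/\ell-\Phi(\pi|x)$ is approximately the entropy per row of $X$ given the matrix. Every such type therefore gives a lower bound. The substance of Theorem 3 is that these bounds are sharp at every temperature.

## VI. Application to Chain-Structured Strong Edges

Markov chain models are among the main examples in [1]. Their strong edges connect all the sites, but they can be cut into blocks.

**Corollary 1.** Keep the sites and the measure $\mu$ of Assumption 2, and let
$$F=\sum_{i=1}^{N-j}g(x_i,z_i,\dots,x_{i+j},z_{i+j}),$$
where $j$ is fixed and $g$ is bounded and Lipschitz. Then $\varphi(A)$ and $\mathrm{OPT}(A)$ converge almost surely to constants.

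*Proof.* Fix a block length $b$. Delete fewer than $b$ sites so that $b$ divides $N$, and rescale $A$ accordingly. Almost surely this changes both values by $o(1)$. Next delete the factors that meet two blocks. This changes $F/n$ by at most $j\|g\|_\infty/b$. The remaining model satisfies Assumption 2 with sites of $b\ell$ rows. Apply Theorem 3 and let $b\to\infty$. ∎

## VII. Application to Action Convergence

Backhausz and Szegedy [26] call a sequence of matrices action convergent if the sets of empirical laws of $(X,AX)$ converge. For random sign matrices they obtain convergence along subsequences. For the GOE, Theorem 3 gives convergence of the whole sequence.

**Corollary 2.** Fix $k$. Let $\mathcal P_n$ be the set of empirical laws of the rows of $(X,AX)$, as $X$ ranges over $[-1,1]^{n\times k}$. Almost surely, $\mathcal P_n$ converges to a deterministic compact set in the Hausdorff metric induced by $W_1$.

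*Proof.* The laws on $[-1,1]^k\times\mathbb R^k$ with $\mathbb E\|z\|^2\le9k$ form a $W_1$-compact set $\mathcal K$. Almost surely it contains $\mathcal P_n$ for all large $n$.

For $\pi_0\in\mathcal K$, apply Theorem 3, after rescaling, with $f=-W_1(\cdot,\pi_0)$ and with $\mathcal X$ a $\delta$-net of the cube. Rounding $X$ to the net moves its empirical law by at most $\delta(1+\|A\|_{\rm op})$. Hence $\operatorname{dist}(\pi_0,\mathcal P_n)$ converges almost surely to a constant.

These distance functions are $1$-Lipschitz in $\pi_0$, so they converge uniformly on $\mathcal K$. The uniform distance between two such functions equals the Hausdorff distance between the sets. ∎

## VIII. Conclusions

Under Gaussian mixing and Assumption 1, a Gibbs sample can be completed by boundedly many vectors to an approximately planted configuration. Under Assumption 2, this reduces both problems of [1] to a supremum over single-site models with Gaussian messages.

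Hard constraints on $Z$ and non-Gaussian matrices are not covered. For strong graphs that cannot be cut into bounded blocks, we prove only Theorem 1. It also remains open to determine which types an efficient algorithm can reach.

## Appendix A: Proof of Theorem 1

### A. Preliminary Lemma

Let $\mathcal S$ be a linear space of symmetric matrices, and let $G,G'$ be independent copies of an isotropic centered Gaussian vector in $\mathcal S$. Write
$$\mathsf P_\rho M(G)=\mathbb E\big[M(\rho G+\sqrt{1-\rho^2}\,G')\,\big|\,G\big].$$

**Lemma 1.** For all $\rho\in(0,1)$ and $\delta,L>0$ there is $\kappa=\kappa(\rho,\delta,L)>0$ with the following property. Let $g$ be Lipschitz on $\mathcal S$, with gradient $M$ satisfying $\|M\|_1\le L$ almost everywhere. If $\mathbb E\|Mv\|^2\le\kappa$ for every unit vector $v$, then $\mathbb E\|\mathsf P_\rho M\|^2\le\delta$.

*Proof.* By rescaling, assume that $G$ is standard and $L=1$. Let $\mathsf H_j$ be the $j$th Hermite tensor of $G$, and let $T_j=\mathbb E[M\otimes\mathsf H_j]$. Then
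$$\mathbb E\|\mathsf P_\rho M\|^2=\sum_j\rho^{2j}\frac{\|T_j\|^2}{j!},\qquad\sum_j\frac{\|T_j\|^2}{j!}\le1.$$
It therefore suffices to fix $j$, assume $\|T_j\|\ge\alpha>0$, and bound $\sup_v\mathbb E\|Mv\|^2$ from below in terms of $j$ and $\alpha$.

The tensor $T=T_j$ has $j+1$ *slots*, each consisting of a row index and a column index. Integration by parts gives $T=\mathbb E[g\,\mathsf H_{j+1}]$. So $T$ is invariant under permuting the slots and under exchanging the two indices of a slot.

For a slot $e$, an *$e$-cut* is a bipartition of the indices that splits $e$ and no other slot. Let $a_c$ be the matrix obtained by flattening a tensor $a$ along the cut $c$. We claim that, for all $e$ and $a$,
$$|\langle T,a\rangle|^4\le C_j\|a\|^3\max_{e\text{-cuts }c}\|a_c\|_{\rm op}.\tag{6}$$

To see this, contract all slots of $a$ other than $e$ with $\mathsf H_j$, and call the resulting matrix $Y$. Then
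$$|\langle T,a\rangle|=|\mathbb E\langle M,Y\rangle|\le\mathbb E\|Y\|_{\rm op}\le\big(\mathbb E\operatorname{tr}(YY^{\mathsf T}YY^{\mathsf T})\big)^{1/4}.$$
By Wick's formula, the last expectation is a sum of at most $C_j$ complete contractions of four copies of $a$. In each of them, the slots other than $e$ are paired between different copies, through the orthogonal projection onto $\mathcal S$.

The first two copies share the column index of $e$ and some complete slots, but not the row index of $e$. Their contraction therefore has norm at most $\|a_c\|_{\rm op}\|a\|$ for an $e$-cut $c$. Applying Cauchy–Schwarz to the other two copies proves (6).

A *branch of size $i$* is a set of indices consisting of $i$ complete slots and one index of another slot. Call it *$\beta$-heavy* if $|\langle T,a\otimes b\rangle|\ge\beta$ for some unit tensors $a$ on the branch and $b$ on its complement. Taking $a=T$ in (6) produces an $(\alpha^5/C_j)$-heavy branch.

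Suppose a $\beta$-heavy branch contains a complete slot $e$. Consider the cuts of this branch that split $e$ and no other complete slot. Fix $\lambda>0$. As long as some such flattening of $a$ has operator norm above $\lambda$, subtract its top singular component. Each subtraction lowers the squared norm by at least $\lambda^2$.

This writes $a$ as a sum of at most $\lambda^{-2}$ product tensors, each of norm at most one, and a remainder $a'$. The remainder has $\|a'\|\le1$, and all these flattenings of it have norm at most $\lambda$. Flattenings of $a'\otimes b$ are Kronecker products, so (6) gives
$$|\langle T,a'\otimes b\rangle|\le(C_j\lambda)^{1/4}.$$

Choose $\lambda$ so that the right side equals $\beta/2$. One of the product tensors, say $a_1\otimes a_2$, then satisfies
$$|\langle T,a_1\otimes a_2\otimes b\rangle|\ge\beta\lambda^2/2.$$
One of its two factors does not carry the unpaired index of the old branch. That factor lives on a strictly smaller branch, which is thus $(\beta\lambda^2/2)$-heavy.

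After at most $j$ steps, a single index is $\beta_*$-heavy for some $\beta_*(j,\alpha)>0$. Let $v$ be the corresponding unit vector. By symmetry of $T$, we have $\|\mathbb E[Mv\otimes\mathsf H_j]\|\ge\beta_*$. Hence $\mathbb E\|Mv\|^2\ge\beta_*^2/j!$. ∎

### B. Choice of the Subspace

In the rest of this appendix, $C$ depends only on $L$. Let $A'$ be an independent GOE matrix. Regard $\mathb{A}=(A,A')$ as a block-diagonal matrix, with $\Pi_E$ acting on each block. For $\eta\in(0,1)$, define
$$\varphi^\circ(\mathbf A)=\frac1n\log\int e^{F(X,AX)+\eta\operatorname{tr}X^{\mathsf T}A'X}\mu(dX),$$
$$\varphi_E(\mathbf A)=\max_{\mathbf D}\Big\{\varphi^\circ(\mathbf A+\mathbf D)-\frac{\|\mathbf D\|^2+\|\Pi_E\mathbf D\|^2}\eta\Big\}.$$
Both functions are $(L+1)$-Lipschitz for the operator norm, and
$$|\varphi_E(\mathbf A)-\varphi(A)|\le C\eta(1+\|A'\|_{\rm op}).\tag{7}$$

Let $\mathbf M=(M,M')$ be the gradient of $\varphi_E$ along the range of $\Pi_E$. It exists almost everywhere on each translate of that range, and $\|\mathbf M\|_1\le L+1$.

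At such a point, let $\mathbf D$ be a maximizer. Using $\mathbf D-\mathbf H$ as a competitor at $\mathbf A+\mathbf H$ shows that $\mathbf M=(4/\eta)\Pi_E\mathbf D$. Using $\mathbf D$ itself as a competitor for a larger subspace gives, for every unit $v\perp E$,
$$\varphi_{E+\mathbb Rv}\ge\varphi_E+\tfrac\eta{16}\big(\|Mv\|^2+\|M'v\|^2\big).\tag{8}$$

Let $\Sigma$ be the mean of $XX^{\mathsf T}/n$ under the Gibbs measure of $\varphi^\circ$ at $\mathbf A+\mathbf D$. Jensen's inequality gives
$$\varphi_E(A+\Delta,A'+\Delta')\ge\varphi_E(\mathbf A)-L\sqrt{\operatorname{tr}\Delta^2\Sigma}+\eta\langle\Delta',\Sigma\rangle.$$
Hence $M'=\eta\,\Pi_E\Sigma$. For $\Delta=\Pi_E\Delta$ it follows that
$$\varphi_E(A+\Delta,A')\ge\varphi_E(\mathbf A)-L\sqrt{\eta^{-1}\operatorname{tr}\Delta^2M'}.\tag{9}$$

Start with $E$ equal to the column span of $X$. At each stage, let $\mathcal F$ be the information generated by $X$ and the products of $A,A'$ with the vectors chosen so far. Let $\mathbb E_\gamma$ denote expectation when $\Pi_E\mathbf A$ is replaced by fresh Gaussian noise. If some unit $v\perp E$ satisfies
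$$\mathbb E_\gamma\big(\|Mv\|^2+\|M'v\|^2\big)>\kappa,$$
add such a vector to $E$, choosing it measurably. Otherwise *halt*. Allow at most $m$ steps.

Let $\mathcal V_j$ be the value of $\mathbb E_\gamma\varphi_E$ after $j$ steps, kept constant after halting. Then
$$|\mathcal V_j-\varphi(0)|\le C(1+\|\mathbf A\|_{\rm op}).$$
If the component of $\mathbf A$ revealed in a step were Gaussian, (8) would raise the conditional mean of $\mathcal V_j$ by at least $\eta\kappa/16$.

Let $K_j$ be the relative entropy of the actual conditional law of that component with respect to the Gaussian law. The next value $\mathcal V_{j+1}$ is a $C$-Lipschitz function of the component. By (1), the actual increase is therefore at least
$$\eta\kappa/16-C\sqrt{K_j/n}.$$
The chain rule gives
$$\sum_j\mathbb EK_j\le I(X;A)\le\mathbb E\,D(p_A\|p_0)\le2Ln\,\mathbb E\|A\|_{\rm op}\le Cn.\tag{10}$$
Summing over the steps and using Cauchy–Schwarz, we obtain
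$$\mathbb P(\text{no halt within }m\text{ steps})\le\frac C{\eta\kappa\sqrt m}.\tag{11}$$

### C. The Remaining Relative Entropy

Given $X$, the density of $\mathbf A$ with respect to $\gamma\otimes\gamma$ is proportional to $e^{F(X,AX)-n\varphi(A)}$. The first factor is $\mathcal F$-measurable. Under $\gamma\otimes\gamma$, adaptive products leave the unrevealed part Gaussian.

Thus the conditional law $\nu$ of $\mathbf A$, given the final $\mathcal F$, is the Gaussian law tilted by $e^{-n\varphi(A)}$. Let $n\mathsf d$ be its relative entropy with respect to that Gaussian law. Jensen's inequality for the normalizing constant gives
$$\mathsf d\le\mathbb E_\gamma\varphi-\mathbb E_\nu\varphi.\tag{12}$$

Take $\kappa=\kappa(\rho,\delta,L+1)$ from Lemma 1, and suppose the procedure has halted. We work conditionally on $\mathcal F$. By (1), a sample from $\nu$ can be written as $\mathbf B+(\Delta,0)$. Here $\mathbf B$ has the Gaussian law, $\Delta=\Pi_E\Delta$, and $\mathbb E\|\Delta\|^2\le4\mathsf d$.

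Let $\mathbf B^\rho$ be a $\rho$-correlated copy of $\mathbf B$, formed with independent noise in the range of $\Pi_E$. Then $\mathbb E\|\mathbf B^\rho-\mathbf B\|_{\rm op}\le C\sqrt{1-\rho}$. Applying (9) at $\mathbf B^\rho$ gives
$$\mathbb E_\nu\varphi_E\ge\mathbb E_\gamma\varphi_E-C\sqrt{1-\rho}-L\eta^{-1/2}\,\mathbb E\sqrt{\operatorname{tr}\Delta^2M'(\mathbf B^\rho)}.$$
Condition on $(\mathbf B,\Delta)$ and use Lemma 1. The last expectation is at most
$$\mathbb E\big[\|\Delta\|\,\|\mathsf P_\rho M'(\mathbf B)\|^{1/2}\big]\le2\sqrt{\mathsf d}\,\delta^{1/4}.$$
Together with (7) and (12), this yields
$$\mathsf d\le C\Big(\eta\,\mathbb E[1+\|A'\|_{\rm op}\mid\mathcal F]+\sqrt{1-\rho}+\sqrt\delta/\eta\Big).$$

If the procedure has not halted, (12) still gives $\mathsf d\le C\,\mathbb E[1+\|A\|_{\rm op}\mid\mathcal F]$. Choose $\eta$, then $\rho$ and $\delta$, and finally $m$. By (11) and Cauchy–Schwarz, we can make $\mathbb E\,\mathsf d\le\varepsilon$.

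By convexity of relative entropy, discarding the information in $\mathcal F$ beyond $(X,E,A-\Pi_EA)$ does not increase this quantity. This proves (5). ∎

## Appendix B: Proof of Theorem 2

### A. Preliminary Lemma

Fix $d$, $K\ge1$ and $\theta\in(0,1)$, and put $r_0=(1-\theta)/2$. For $0\le t\le\theta$, define
$$\mathcal Q=\{Q:0\preceq Q\preceq KI,\ Q_{22}\preceq I\},$$
$$\mathcal D_t(r)=\{h:0\preceq h\preceq(K(\theta-t)+r)I,\ h_{11}\preceq(\theta-t+r)I\}.$$
Then $\mathcal D_t(r)+\sigma\mathcal Q^\sharp\subset\mathcal D_{t-\sigma}(r)$.

Monotonicity refers to the semidefinite order. The map $\sharp$ preserves this order, and $\xi(Q)\ge0$ whenever $Q$ is positive or negative semidefinite.

**Lemma 2.** Let $\psi$ be $C^1$ on $\mathcal D_0(r_0)$, and let $\Psi$ be $C^1$ on $\{(t,h):h\in\mathcal D_t(r_0)\}$. Suppose that $2\nabla\psi$ and $Q=2\nabla_h\Psi$ take values in $\mathcal Q$ and are nondecreasing in $h$, and that $Q$ is Lipschitz in $h$. Suppose also that $|\Psi(0,\cdot)-\psi|\le\delta$ and that, wherever the right side is defined,
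$$|\partial_t\Psi-\xi(Q)|(t,h)\le C_0\Big(\eta+\operatorname{tr}\big[Q(t,h+2\eta I)-Q(t,h-\eta I)\big]\Big)^{1/4}.\tag{13}$$
Let $\Phi_\theta$ be given by (4), with the maximum taken over $\mathcal Q$. Then $\Psi(\theta,0)-\Phi_\theta\to0$ as $\eta,\delta\to0$, at a rate depending only on $d,K,\theta,C_0$.

*Proof.* Constants depend only on $d,K,\theta,C_0$. The symbol $o(1)$ refers to $\eta,\delta\to0$ with the other parameters fixed. We call the left side of (13) the *error*.

*Step 1: Fixed points.* Put
$$\mathcal J_{t,h}(R)=\psi(h+tR^\sharp)-t\xi(R).$$
Let $v(t,h)$ be its maximum over the fixed points in $\mathcal Q$ of the map $R\mapsto2\nabla\psi(h+tR^\sharp)$.

Suppose a symmetric matrix $R_0$, with $h+tR_0^\sharp\in\mathcal D_0(r_0)$, lies above or below its image. Its iterates $R_j$ are then monotone and converge to a fixed point. Since $\psi$ is convex along semidefinite directions,
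$$\mathcal J_{t,h}(R_{j+1})-\mathcal J_{t,h}(R_j)\ge t\,\xi(R_{j+1}-R_j)\ge0.$$
Hence
$$\mathcal J_{t,h}(R_0)\le v(t,h).\tag{14}$$
Taking $R_0=0$ shows that fixed points exist. The maximum is attained by compactness.

Let $R$ attain $v(t,h)$, and let $e$ be semidefinite of either sign, with $h+e\in\mathcal D_t(r_0)$. Applying (14) at $h+e$ gives
$$v(t,h+e)\ge v(t,h)+\tfrac12\langle R,e\rangle.\tag{15}$$
Any small displacement is an increase by a multiple of $I$ followed by a decrease. So $v(t,\cdot)$ is $C$-Lipschitz on $\mathcal D_t(r_0/2)$.

*Step 2: Errors along flows.* We use equations $\dot c=b(\sigma,c)$, where $b$ takes values in $\mathcal Q^\sharp$ and is Lipschitz and nondecreasing in $c$. A subsolution that starts below a solution stays below it, because Picard iteration from the subsolution is increasing. The analogous statement holds for supersolutions.

In particular, such a flow preserves the following property of a family of points:
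$$c_{a'}-c_a\succeq(a'-a)I\qquad\text{for }a'\ge a.$$
For a family with this property, indexed by $a\in[r,2r]$, the trace in (13) at $c_a$ is at most
$$\operatorname{tr}Q(t,c_{a+2\eta})-\operatorname{tr}Q(t,c_{a-\eta}),$$
except within $2\eta$ of the endpoints. The function $a\mapsto\operatorname{tr}Q(t,c_a)$ is bounded and monotone. Hence the error, averaged over $a$, is at most $C(\eta/r)^{1/4}$.

*Step 3: Upper bound.* Fix a small $r$ and put $\beta=r^3$. For $a\in[r,3r]$, solve
$$\dot c_a=Q(\theta-\sigma,c_a)^\sharp,\qquad c_a(0)=aI.$$
Then $G_\sigma(a)=Q(\theta-\sigma,c_a(\sigma))$ is nondecreasing in $a$.

Fix $\sigma_0$ and $0\preceq e\preceq I$. For $a\in[r,2r]$, start from $k_a(\sigma_0)=c_a(\sigma_0)$ and solve
$$\dot k_a=\tfrac12\big[Q(\theta-\sigma,k_a)+Q(\theta-\sigma,k_a+\beta e)\big]^\sharp.$$
Comparison gives $c_a\preceq k_a$ and $k_a+\beta e\preceq c_{a+\beta}$. Therefore
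$$\Delta(\sigma)=\Psi(\theta-\sigma,k_a+\beta e)-\Psi(\theta-\sigma,k_a)$$
satisfies
$$\langle e,G_\sigma(a)\rangle\le2\Delta(\sigma)/\beta\le\langle e,G_\sigma(a+\beta)\rangle.$$

Since $\xi(Q')-\xi(Q)=\frac14\langle(Q+Q')^\sharp,Q'-Q\rangle$, the derivative $|\dot\Delta|$ is at most the sum of the errors at the two points. Compare times $\sigma_0$ and $\theta$, and average over $a$. By Step 2,
$$\frac1r\int_r^{2r}|\langle e,G_{\sigma_0}(a)-G_\theta(a)\rangle|\,da\le Cr^2+o(1).$$

Finitely many choices of $e$ span the symmetric matrices. So there is $a\in[r,2r]$ for which both $\int_0^\theta\|G_\sigma(a)-G_\theta(a)\|\,d\sigma$ and the integrated error along $c_a$ are at most $Cr^2+o(1)$.

Put $R=G_\theta(a)$ and $p=c_a(\theta)$. Along $c_a$, the derivative of $\Psi$ is $\xi(G_\sigma)$ up to the error. Thus, up to terms $O(r^2)+o(1)$,
$$p=aI+\theta R^\sharp,\qquad\Psi(\theta,aI)=\psi(p)-\theta\xi(R).$$

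Compare the increments of $\Psi(0,\cdot)$ and $\psi$ from $p$ to $p+re$, for rank-one projections $e$. This gives
$$R':=R-(4\delta/r)I\preceq2\nabla\psi(p+rI).$$
Apply (14) to $R'$ at
$$h=p+rI-\theta R'^\sharp=(a+r)I+O(r^2)+o(1).$$
By the Lipschitz bounds, $\Psi(\theta,0)\le v(\theta,0)+Cr+o(1)$. Since $v(\theta,0)=\Phi_\theta$, letting $r\to0$ proves the upper bound.

*Step 4: Lower bound.* For $R\in\mathcal Q$, $h\in\mathcal D_t(r_0/4)$ and $\sigma\le t$, there is $\bar Q\in\mathcal Q$ such that
$$\Psi\big(t-\sigma,\,h+\tfrac\sigma2(R+\bar Q)^\sharp\big)=\Psi(t,h)+\tfrac\sigma4\langle R^\sharp,\bar Q\rangle+o(1).\tag{16}$$
To see this, run the flow with velocity $\frac12(R+Q)^\sharp$ from $h+aI$, where $a\in[\sqrt\eta,2\sqrt\eta]$. Along it, the derivative of $\Psi$ is $\frac14\langle R^\sharp,Q\rangle$ up to the error. Choose $a$ using Step 2, and let $\bar Q$ be the time average of $Q$.

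Fix $b<r_0/8$ and $\lambda\ll b$. Define
$$\mathsf D(t)=\max\Big\{v(t,h')-\Psi(t,h)-\frac{\|h'-h\|^2}{2\lambda}\Big\},$$
where $h\in\mathcal D_t(r_0/4)$, $h\succeq2bI$ and $\|h'-h\|\le b$.

At a maximizer, $\|h'-h\|\le C\lambda<b/2$. Let $R$ attain $v(t,h')$. Perturbing $h'$ by small semidefinite matrices of both signs, and using (15), gives $h'-h=\lambda R/2$.

For small $\sigma$, the pair $h'+\sigma R^\sharp$ and $h+\frac\sigma2(R+\bar Q)^\sharp$ is a competitor at time $t-\sigma$. The three terms change as follows.

- The matrix $R$ remains a fixed point, so $v$ increases by at least $\sigma\xi(R)$.
- The function $\Psi$ changes as in (16).
- The penalty increases by $\sigma\xi(R)-\frac\sigma4\langle R^\sharp,\bar Q\rangle+O(\sigma^2/\lambda)$.

The first-order terms cancel, so
$$\mathsf D(t-\sigma)\ge\mathsf D(t)-C\sigma^2/\lambda-o(1).$$
Take $\theta/\sigma$ to be an integer and iterate. Since $\mathsf D(0)\le\delta+C\lambda$, we obtain
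$$\Phi_\theta-\Psi(\theta,0)\le\mathsf D(\theta)+Cb\le C(b+\lambda+\sigma/\lambda)+o(1).$$
Finally let $\sigma$, $\lambda$ and $b$ tend to zero, in that order. ∎

### B. Interpolation

Let $Y$ be constant or equal to $X$, according to the choice of $y$. Constants now depend only on the parameters of Theorem 2.

Put $P=UU^{\mathsf T}/n$. For a GOE matrix $G$, the covariance operator of $GU$ on $\mathbb R^{n\times d}$ is
$$\mathcal CT=T+UT^{\mathsf T}U/n.$$
Let $\mathsf V_0T=T+PT$. Then $\mathcal C\preceq\mathsf V_0$. The two operators agree on the range of $G\mapsto GU$, which consists of the $T$ with $U^{\mathsf T}T$ symmetric. Define
$$\mathsf V_{t,h}T=\mathsf V_0T-t\,\mathcal CT-Th_{11}.$$
For $h\in\mathcal D_t(r_0)$ we have $\mathsf V_{t,h}\succeq r_0\,\mathrm{Id}$.

Under a *reference law*, let $B$ be $\sqrt t$ times a GOE matrix, and let $\Gamma=(\Gamma_1,\Gamma_2)\in\mathbb R^{n\times2d}$ have independent $\mathcal N(0,h)$ rows. These are independent of each other and of $\tau$. Along any increasing path of $(t,h)$, realize them with independent increments.

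Write $\mathsf g(\cdot\,;\mathsf V)$ for the centered Gaussian density with covariance $\mathsf V$. With $W=\mathsf V_0S$, define
$$\Lambda_{t,h}=e^{\langle\Gamma_2,U\rangle-\frac12\langle Uh_{22},U\rangle}\,\frac{\mathsf g(W-BU-\Gamma_1+Uh_{21};\mathsf V_{t,h})}{\mathsf g(W;\mathsf V_0)}.\tag{17}$$

For each $\tau$, this is a martingale of mean one. Indeed, the exponential tilt shifts an increment of $\Gamma_1$ by exactly the increment of $Uh_{21}$. The remaining increment of $BU+\Gamma_1$ has covariance $\mathsf V_{t,h}-\mathsf V_{t',h'}$, and Gaussian convolution gives the claim.

From now on, $\mathbb E$ refers to the reference law tilted by $\Lambda$. The law of $\tau$ is unchanged by the tilt. Let $\mathcal L(Y,B,\Gamma)$ be the average of $\Lambda$ over the arrays $\tau$ consistent with $Y$, and put
$$\Psi(t,h)=\tfrac1n\mathbb E\log\mathcal L.$$

At $h=0$, Gaussian conditioning shows that $B$, given $\tau$, has mean $t(SU^{\mathsf T}+US^{\mathsf T})/n$ and covariance $(2t/n)(\mathrm{Id}-t(\mathrm{Id}-\Pi_E))$. Thus $B/\sqrt t$ has the conditional law of $A_\pi^t$. So $\Psi(\theta,0)$ is the relative entropy in Theorem 2.

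*Derivatives.* We have $\nabla_\Gamma\log\Lambda=\Xi:=(\tilde S,U)$, where
$$\tilde S=\mathsf V_{t,h}^{-1}(W-BU-\Gamma_1+Uh_{21}).$$
Given $\tau$, the matrix $\tilde S$ is Gaussian with mean $S$ and covariance $\mathsf V_{t,h}^{-1}-\mathsf V_0^{-1}$. Every moment of $\|\Xi\|^2/n$ is therefore bounded, independently of $K$.

Let a hat denote conditional expectation given $(Y,B,\Gamma)$, and write $\operatorname{sym}T=(T+T^{\mathsf T})/2$. Then
$$\nabla_\Gamma\log\mathcal L=\hat\Xi=(\hat S,\hat U),\qquad\nabla_B\log\mathcal L=\hat M:=\mathbb E[\operatorname{sym}(\tilde SU^{\mathsf T})\mid Y,B,\Gamma].$$
Both are martingales, since $\mathcal L$ and its gradients are martingales under the reference law. With $q=\hat\Xi^{\mathsf T}\hat\Xi/n$, Itô's formula gives
$$\partial_t\Psi=\frac{\mathbb E\|\hat M\|^2}{n^2},\qquad Q=2\nabla_h\Psi=\mathbb Eq,\qquad\frac d{d\sigma}\operatorname{tr}Q(t,h+\sigma I)=\frac{\mathbb E\|\nabla_\Gamma^2\log\mathcal L\|^2}n.\tag{18}$$

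For fixed $n$, $\mathcal L$ is a finite sum of Gaussian functions, and its logarithmic derivatives grow polynomially. This justifies (18) and gives the regularity required in Lemma 2.

The martingale property makes $Q$ and $\partial_t\Psi$ nondecreasing in $h$. Jensen's inequality gives $Q\in\mathcal Q$ for a suitable $K$.

*Concentration.* Given $\tau$, the pair $(B,\Gamma)$ is Gaussian, with covariance at most the reference covariance. By permutation symmetry, the conditional law of $\log\mathcal L$ does not depend on $\tau$. The Gaussian Poincaré inequality therefore gives
$$\operatorname{Var}(\log\mathcal L)\le C\,\mathbb E\big(\|\hat M\|^2/n+\|\hat\Xi\|^2\big)\le Cn.\tag{19}$$

*Verification of (13).* Take $\eta=n^{-1/4}$, and let $\omega$ be the trace in (13). Fix $h'=h+aI$ with $|a|\le\eta$, and fix $0\preceq e\preceq I$. By Itô's and Girsanov's formulas,
$$\log\mathcal L_{h'+\eta e}-\log\mathcal L_{h'}=\mathcal M+\frac n2\int_0^\eta\langle e,q_{h'+\sigma e}\rangle\,d\sigma,$$
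where $\mathcal M$ is a martingale increment with $\mathbb E\mathcal M^2\le Cn\eta$.

Orthogonality of martingale increments gives $\mathbb E\|\hat\Xi_{h'+\sigma e}-\hat\Xi_{h'}\|^2\le n\omega$. Hence $\mathbb E\|q_{h'+\sigma e}-q_{h'}\|\le C\sqrt\omega$.

Use (19), and let $e$ range over a finite spanning set. This gives $\mathbb E\|q-Q\|\le C(\eta+\sqrt\omega)$ at $h'$. By Cauchy–Schwarz and the bound on third moments,
$$|\mathbb E\,\xi(q_{h'})-\xi(Q(t,h))|\le C(\eta+\omega)^{1/4}.\tag{20}$$

Next, direct expansion gives $\xi(q)=\|\operatorname{sym}(\hat S\hat U^{\mathsf T})\|^2/n^2$. Let $\mathsf C$ be the conditional covariance of $\Xi$. Then
$$\|\hat M-\operatorname{sym}(\hat S\hat U^{\mathsf T})\|\le\sqrt d\,\|\mathsf C\|,\qquad\nabla_\Gamma^2\log\mathcal L=\mathsf C-\big(\widehat{\mathsf V_{t,h}^{-1}}\oplus0\big).$$
The last term has squared norm at most $Cn$.

By (18), the average of $\mathbb E\|\mathsf C\|^2$ over $a\in[0,\eta]$ is at most $Cn/\eta$. The same holds over $[-\eta,0]$. The corresponding averages of $|\partial_t\Psi-\mathbb E\xi(q)|$ are therefore at most $C(n\eta)^{-1/2}$.

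By monotonicity, $\partial_t\Psi(t,h)$ lies between its averages over these two intervals. Together with (20), this proves (13).

### C. The Initial Condition

Apply (17) to a single site, with $t=0$ and $\mathsf V_0=\mathrm{Id}$. The observation is then $g=\zeta h$ plus Gaussian noise with row covariance $h-h_{\cdot1}h_{1\cdot}$. This channel is equivalent to the one in (3).

The formula for relative entropy between Gaussians shows that $\ell^{-1}\mathbb E\log\mathcal L=\psi(h)$ in this model. The martingale argument above then shows that $2\nabla\psi$ is continuous and nondecreasing. It also shows that $2\nabla\psi(h)\in\mathcal Q$ whenever $h_{11}\preceq(\theta+r_0)I$. In particular, every fixed point in (4) lies in $\mathcal Q$.

It remains to prove that $\Psi(0,\cdot)-\psi\to0$ uniformly. Since $\mathsf V_0^{-1}=\mathrm{Id}-P/2$, at $t=0$ we can write
$$\Gamma=(S+U\Omega,\,U)\,h+\text{noise}.$$
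The noise has independent rows of covariance $h-h_{\cdot1}h_{1\cdot}$. The independent $d\times d$ matrix $\Omega$ has i.i.d. $\mathcal N(0,1/(2n))$ entries.

Conditioning on $\Omega$ changes $n\Psi(0,h)$ by
$$I(\Omega;\Gamma|Y)\le I(\Omega;\Gamma|\tau)\le C.$$
Given $\Omega$, the signal-to-noise matrix $\Theta$ and the quadratic term in (3) change by $O(\|\Omega\|+\|\Omega\|^2)$.

Mutual information per row is Lipschitz in $\Theta$, because its gradient is half the matrix of minimum mean squared errors [27]. We may therefore set $\Omega=0$, at a cost $O(n^{-1/2})$.

Now each site passes through the single-site channel. So it suffices to compare $I(\tau;\Gamma|Y)$ with $N\,I(\zeta;g|y)$. For any quantizer $\chi$ with finitely many values,
$$N\,I(\chi(\zeta);g|y)-O(\log n)\le I(\tau;\Gamma|Y)\le N\,I(\zeta;g|y).$$
The upper bound is subadditivity. For the lower bound, the quantized array has entropy $NH(\chi|y)-O(\log n)$ given $Y$, by counting its rearrangements. Given also $\Gamma$, its entropy is at most $NH(\chi|y,g)$.

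Let $\chi$ have cells of diameter $1/r$ inside the ball of radius $r$, and one further cell outside. The outer cell has probability $p\le C/r^2$. The Gaussian capacity bound gives
$$I(\zeta;g\mid y,\chi)\le C/r^2+Cp\log(1+C/p).$$
This tends to zero uniformly as $r\to\infty$. Lemma 2 now proves Theorem 2. ∎

## Appendix C: Proof of Theorem 3

By Gaussian concentration and the Borel–Cantelli lemma, it is enough to treat expectations. Fix $\varepsilon$ and put $\theta=1-\varepsilon$. We show that
$$\limsup_n\mathbb E\varphi(A)\le V_\varepsilon^{\rm exp}\le\liminf_n\mathbb E\varphi(A)+C\sqrt\varepsilon,\tag{21}$$
and likewise for $\mathrm{OPT}$. Letting $\varepsilon\to0$ then proves the theorem.

### A. Preliminary Lemma

If $A$ has law $\nu$, let $\nu^\theta$ denote the law of $\sqrt\theta A+\sqrt{1-\theta}\,G$, where $G$ is an independent GOE matrix.

**Lemma 3.** For laws $\nu,\nu'$ with finite second moments,
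$$D(\nu^\theta\|\gamma)\le D(\nu'\|\gamma)+C_\theta\,n\,W_2(\nu,\gamma)\,W_2(\nu,\nu').$$

*Proof.* Rescale so that $\gamma$ is standard, and let $\mathsf I$ denote Fisher information relative to $\gamma$. The HWI inequality [28, Cor. 20.13] implies
$$D(\nu^\theta\|\gamma)\le D(\nu'^\theta\|\gamma)+W_2(\nu^\theta,\nu'^\theta)\sqrt{\mathsf I(\nu^\theta)}.$$
The Ornstein–Uhlenbeck flow contracts both $D(\cdot\|\gamma)$ and $W_2$. Along it, relative entropy decreases at the nonincreasing rate $\mathsf I$. Hence, with $\theta'=\sqrt\theta$,
$$\mathsf I(\nu^\theta)\le C_\theta D(\nu^{\theta'}\|\gamma)\le C_\theta\frac{\theta'}{2(1-\theta')}W_2(\nu,\gamma)^2.$$
The last step is convexity of relative entropy under an optimal coupling. ∎

### B. Lower Bound

Fix a type with $\Phi_\theta(\pi)\le\varepsilon$, and first let $N$ run through the multiples of its denominator. The Gibbs variational principle gives
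$$n\,\mathbb E\varphi(A_\pi^\theta)\ge\mathbb EF(X,A_\pi^\theta X)+H(X)-I(X;A_\pi^\theta).$$
Here $H(X)=NH(x)-O(\log n)$ and $I(X;A_\pi^\theta)\le n\mathcal I_n^\theta(\pi|x)$.

By Theorem 2 and (1), the law of $A_\pi^\theta$ is within $2\sqrt\varepsilon+o(1)$ of $\gamma$ in $W_2$. In particular, $\mathbb E\|A_\pi^\theta\|_{\rm op}\le C$ for large $n$. By (2), this implies $\mathbb E\|A_\pi^\theta-A_\pi\|_{\rm op}\le C\sqrt\varepsilon$.

Since $F(X,A_\pi X)=nf(\pi_{xz})$, the Lipschitz bounds and Theorem 2 give
$$\mathbb E\varphi(A)\ge f(\pi_{xz})+\tfrac1\ell H(x)-\Phi_\theta(\pi|x)-C\sqrt\varepsilon-o(1).$$

For general $N$, use the rescaled principal submatrix on the largest admissible number of sites. Extend its Gibbs sample by a fixed letter on the remaining $O(1)$ sites. The added rows of $A$ are independent of the sample, so the empirical law changes by $o(1)$ in expected $W_2$ distance. The variational principle then gives the same bound.

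This proves the right inequality in (21). Omitting the entropy terms proves it for $\mathrm{OPT}$.

### C. Upper Bound

Apply Theorem 1 with accuracy $\delta<1$. Let $U/\sqrt n$ be an orthonormal basis of $E$, chosen as a function of $E$, and put
$$S=AU-\frac{UU^{\mathsf T}AU}{2n}.$$
Then $(SU^{\mathsf T}+US^{\mathsf T})/n=A-\Pi_EA$.

The empirical law $\pi$ of $\tau=(X,U,S)$ is a random type. It satisfies
$$d\le k+m(L,\delta),\qquad\operatorname{tr}[s,s]\le d\|A\|_{\rm op}^2,\qquad F(X,AX)=nf(\pi_{xz}).$$

Apply a uniformly random permutation of the sites to $A$ and $\tau$ together. This preserves the law of $(A,X)$ and, by convexity, the bound (5) with conditioning on $\tau$. Given $\pi$, the array $\tau$ is now uniform among the arrays of that type.

Given $\tau$, draw $\tilde A$ from $\gamma_{E,A}$. Conditionally on $\pi$, this is exactly the planted matrix (2).

Let $Y$ be constant or equal to $X$. Put $\nu=\mathrm{Law}(\tilde A|Y)$ and $\nu'=\mathrm{Law}(A|Y)$. By (1), (5) and (10),
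$$\mathbb EW_2(\nu,\nu')^2\le4\delta,\qquad\mathbb EW_2(\nu',\gamma)^2\le C.$$
Lemma 3 therefore gives
$$\mathbb E\,D\big(\mathrm{Law}(\tilde A^\theta|Y)\,\|\,\gamma\big)\le I(Y;A)+C_\theta\sqrt\delta\,n.\tag{22}$$
The constant here does not depend on $d$, which will allow us to send $\delta$ to zero.

We next show that, for fixed $\delta$,
$$I(\pi;\tilde A^\theta\mid Y)=o(n).\tag{23}$$
Round the entries of $U$ and $S$ to a grid of mesh $\lambda<1$. Let $T$ record $d$ and the histogram of the rounded sites, including their letters $x_i$.

A nonnegative integer variable of mean $b$ has entropy at most $C_\alpha b^\alpha$, for any $\alpha\in(0,1)$. Let $p_c$ be the expected frequency of the grid point $c$. Then
$$H(T)\le O(1)+C_\alpha N^\alpha\sum_cp_c^\alpha.$$
The sum $\sum_cp_c\|c\|^2$ is bounded. By Hölder's inequality, $\sum_cp_c^\alpha$ is then bounded for $\alpha$ close to one. Hence $H(T)=o(n)$.

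For each value of $T$, choose one type $\pi_T$ that produces it. Uniform arrays $\tau$ and $\tau'$ of types $\pi$ and $\pi_T$ can be coupled so that they have the same $X$ and all other entries differ by at most $\lambda$.

The two conditional laws of the noisy planted matrix are Gaussian. Their covariance eigenvalues lie between $2(1-\theta)/n$ and $2/n$. Their means differ in norm by at most $C\lambda(1+\|S\|/\sqrt n)$. The operator $\Pi_E-\Pi_{E'}$ has squared Hilbert–Schmidt norm at most $Cn\lambda^2$.

Their expected relative entropy is therefore at most $Cn\lambda^2$, where $C$ may depend on $\delta$ and $\theta$. By convexity,
$$I(\pi;\tilde A^\theta\mid Y)\le H(T)+Cn\lambda^2.$$
Letting $\lambda\to0$ after $n\to\infty$ proves (23).

Adding (22) and (23), we obtain
$$\mathbb E\,\mathcal I_n^\theta(\pi)\le C_\theta\sqrt\delta+o(1),\qquad\mathbb E\,\mathcal I_n^\theta(\pi|x)\le\tfrac1nI(X;A)+C_\theta\sqrt\delta+o(1).$$
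For a Gibbs sample,
$$n\,\mathbb E\varphi(A)=\mathbb EF(X,AX)+H(X)-I(X;A).$$
Also $H(X)\le N\,\mathbb EH_\pi(x)+O(\log n)$, where $H_\pi(x)$ is the entropy of $x$ under $\pi$. Therefore
$$\mathbb E\varphi(A)\le\mathbb E\Big[f(\pi_{xz})+\tfrac1\ell H_\pi(x)-\mathcal I_n^\theta(\pi|x)\Big]+C_\theta\sqrt\delta+o(1).\tag{24}$$

Let $\mathcal G$ be the event that $\mathcal I_n^\theta(\pi)\le\varepsilon/2$ and $\|A\|_{\rm op}\le3$. Its complement has probability at most $2C_\theta\sqrt\delta/\varepsilon+o(1)$.

On $\mathcal G$, Theorem 2 applies uniformly. For large $n$ it gives $\Phi_\theta(\pi)\le\varepsilon$, so the bracket in (24) is at most $V_\varepsilon^{\rm exp}+o(1)$. In particular the feasible set is nonempty, and $V_\varepsilon^{\rm exp}$ is finite by the lower bound.

Off $\mathcal G$, the bracket is at most $C(1+\|A\|_{\rm op})$, with $C$ independent of $\delta$. Apply Cauchy–Schwarz, let $n\to\infty$, and then let $\delta\to0$. This proves the left inequality in (21).

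Finally, apply that inequality to $\beta f$ with $\beta>0$. The free energy of this model is at least $\beta\,\mathrm{OPT}(A)$, and Theorem 2 implies $\Phi_\theta(\pi|x)\ge0$. Hence
$$\limsup_n\mathbb E\,\mathrm{OPT}(A)\le V_\varepsilon^{\rm opt}+\frac{\log|\mathcal X|}{\beta\ell}.$$
Letting $\beta\to\infty$ completes the proof. ∎
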